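# An objective-function-free algorithm for constrained optimization with an optimal average rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia, Gratton, Morini and Toint have shown that smooth problems with equality and inequality constraints can be solved without evaluating the objective function, the average criticality of the first $k+1$ iterates being $\mathcal O(1/\sqrt{k+1})$. We improve the exponent for problems with a bounded level set. A deterministic algorithm using the same information, and no Lipschitz constant, achieves the rate $\mathcal O\big((k+1)^{-\frac12-\frac1{2d-2}}\big)$, where $d\ge5$ bounds the dimension of the feasible set. Full rank of the Jacobian is not required. We also prove that no deterministic algorithm has a better rate, even if it uses function values. For $d\le4$ the algorithm's rate is $\mathcal O((k+1)^{-2/3})$, up to a logarithmic factor when $d=4$.

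**Keywords:** objective-function-free optimization (OFFO), general constraints, nonconvex problems, complexity, lower bounds.

## 1 Introduction

Objective-function-free optimization (OFFO) methods use the derivatives of the objective function but never its value. We study them for the problem

$$\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathbb R^n\mid c(x)=0,\ x\ge0\},\tag{1.1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. An *evaluation* at $x\ge0$ returns the gradient $g(x)$ of $f$, the value $c(x)$ and the Jacobian $J(x)$.

Let $p(x)$ be the projection of $-g(x)$ onto $\{v\mid J(x)v=0,\ x+v\ge0\}$, and measure criticality by

$$\omega(x)=\pi_T(x)+\|c(x)\|,\qquad \pi_T(x)=\|p(x)\|.$$

The main theorem of Bellavia, Gratton, Morini and Toint [1] states that, for full-rank Jacobians, the iterates of their ADIC algorithm satisfy

$$\frac1{k+1}\sum_{j=0}^k\omega(x_j)=\mathcal O\big((k+1)^{-1/2}\big).\tag{1.2}$$

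A point with $\omega\le\epsilon$ is therefore found in $\mathcal O(\epsilon^{-2})$ iterations. The approach has since been extended to stochastic objectives [6].

The exponent $1/2$ is optimal among bounds that are independent of the dimension [3]. We show that it can be improved in every fixed dimension when a level set is bounded. Let $d$ bound the dimension of $\mathcal F$, so that $d=n-m$ is allowed in the full-rank setting of [1]. For $d\ge5$, we replace (1.2) by

$$\frac1{k+1}\sum_{j=0}^k\omega(x_j)=\mathcal O\big((k+1)^{-\frac{d}{2d-2}}\big),\tag{1.3}$$

where *every* evaluation point is counted as an iterate. We prove a matching lower bound for all deterministic algorithms. A second variant of the algorithm finds a point with $\omega\le\epsilon$ in $\mathcal O(\epsilon^{-2(d-1)/(d+1)})$ evaluations when $d\ge4$.

The bounded level set is an additional assumption with respect to [1]. Some such assumption is needed, since deterministic gradient-only methods require $\Omega(\epsilon^{-2})$ evaluations on the real line [5].

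Vavasis [10] showed that $\epsilon^{-2}$ can be beaten on a cube of fixed dimension. The method closest to ours is the "cut and flow" algorithm of Bubeck and Mikulincer [2], which uses $\mathcal O(\epsilon^{-2(d-1)/(d+1)}\log(1/\epsilon))$ function values and gradients on $[0,1]^d$. We borrow its alternation of cuts and descents, a discrete form of which appears in [9]. Sharp bounds in dimension two are given in [8], randomized gradient-only trapping methods in [11], and further results on optimality and randomization in fixed dimension in [12].

To our knowledge, these works treat neither nonlinear constraints nor the average in (1.2). They count the queries needed to find one good point, and most of these queries may be far from critical. The new ingredients here are a way of minimizing over a cut using only gradients at nearly critical points, and an adversary that makes every exploration pay in criticality.

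Section 2 describes the algorithm, called TRAPIC (TRAPping with Inequality Constraints). Its complexity is analyzed in Section 3, and the lower bound is proved in Section 4. Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $t_+=\max[t,0]$. The boundary $\partial P$ of a box $P$ is taken relative to the nonnegative orthant. Boxes and cubes are closed.

## 2 The TRAPIC algorithm

The inputs are a radius $R\ge2$, an integer $d\in\{1,\dots,n\}$ and a switch $\gamma\in\{0,1\}$. Each evaluation is one iteration, and $x_0,x_1,\dots$ lists the evaluation points in order.

The *price* of an evaluation at $x$ is $\omega(x)^\gamma$. The total price is thus the number of evaluations if $\gamma=0$, and the sum in (1.2) if $\gamma=1$. For $\epsilon\in(0,1]$ we set

$$b=\max[d-1-\gamma,2],\qquad \eta=\epsilon^{\frac{2-\gamma}{b+2}},\qquad 
B(\epsilon)=\begin{cases}\eta^{-b}\log_2^2(2/\epsilon)&\text{if }d=3+\gamma,\\ \eta^{-b}&\text{otherwise.}\end{cases}\tag{2.1}$$

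### 2.1 Descent steps

Given a guess $\Lambda\ge2$ for the problem's constants, define

$$\rho=2\Lambda^2,\qquad\sigma=(1+\rho)\Lambda,\qquad K=5n\sigma .$$

We use the classical exact penalty function and its convex model (see [4], for instance),

$$\psi(x)=f(x)+\rho\|c(x)\|,\qquad \ell_z(y)=g(z)^T(y-z)+\rho\|c(z)+J(z)(y-z)\| .$$

The *descent step* from $x$ and its predicted decrease are

$$x^+=\arg\min_{y\ge0}\Big[\ell_x(y)+\tfrac\sigma2\|y-x\|^2\Big],\qquad 
\Delta(x)=\ell_x(x)-\ell_x(x^+)-\tfrac\sigma2\|x^+-x\|^2.\tag{2.2}$$

Neither requires a value of $f$.

### 2.2 Scanning a cut without function values

We estimate a difference $f(y)-f(z)$ by the quadrature

$$I_q(z,y)=\frac1q\sum_{i=1}^q g\Big(z+\frac iq(y-z)\Big)^T(y-z).\tag{2.3}$$

This takes $q$ evaluations, the last of which is at $y$.

Let $P\subseteq[0,R]^n$ be a box with lower corner $a$ and longest side $s$, let $x\in P$, and let $h\in(0,\frac12]$ be a mesh size. A *cube* is obtained from the root $a+[0,2R]^n$ by repeated division into $2^n$ equal children. The lower corner of a cube $Q$ is $a_Q$.

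Let $\nu$ be the number of cube side lengths in $(h,s]$. For each such length $r$, set

$$e_r=\max\Big[\sqrt{h/r},\ \sqrt{r/s},\ 1/\nu\Big],\qquad q_r=\Big\lceil\frac{r^2}{h^2e_r}\Big\rceil .\tag{2.4}$$

Summing two geometric series shows that $\sum_r e_r\le8$.

> **Algorithm 2.1: SCAN$(P,x,h)$**
>
> **Step 1: Locate the feasible set.** Evaluate at $a$. Build, from the top down, the family $\mathcal N$ consisting of the root and of every child $Q$ of a member such that $Q$ meets $P$, has side $r>h$ and satisfies $\|\tilde c_Q\|\le8K\Lambda r$.
>
> If $r\ge\sqrt h$, then $\tilde c_Q=c(a_Q)$ is obtained by an evaluation. Otherwise $\tilde c_Q=c(a')+J(a')(a_Q-a')$, where $a'$ is the lower corner of the smallest ancestor of side at least $\sqrt h$.
>
> **Step 2: Choose the cut.** Fix a longest side of $P$. Among the sections $H$ of $P$ orthogonal to this side and crossing its middle third, choose one minimizing the sum of $q_rr^\gamma$ over the members of $\mathcal N$ of side $r\le s$ that meet $H$.
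>
> **Step 3: Refine.** Declare the root *active*, with point $a$ and estimate $0$. For each active cube, with point $z$ and estimate $\hat f$, examine each child $Q$ that meets $H\cup\{x\}$. If $r$ is the side of $Q$, compute
> $$z_Q\in\arg\min_{y\in Q}\ell_z(y),\qquad y_Q\in\arg\min\{\ell_z(y)\mid y\ge0,\ \|y-z_Q\|\le r\}.$$
> If $Q\in\mathcal N$ and
> $$\ell_z(z_Q)-\ell_z(y_Q)\le3Kr^2,\tag{2.5}$$
> declare $Q$ active with point $z_Q$. When $r\le s$, its estimate is $\hat f+I_{q_r}(z,z_Q)$. When $r>s$, evaluate at $z_Q$ only and use the estimate $0$.
>
> Otherwise declare $Q$ a *leaf*, with score $\hat f+\ell_z(y_Q)+Kr^2$.
>
> **Step 4: Select.** Among the leaves with $y_Q\in P$, take one of lowest score. Return $H$ and $y=y_Q$.

### 2.3 The complete method

The next procedure stops successfully at its first evaluation with $\omega\le\epsilon$. It fails if SCAN has no leaf to select or if a descent step leaves $P$.

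> **Algorithm 2.2: SEARCH$(\epsilon,\Lambda)$**
>
> **Step 0: Initialization.** Set $P=[0,R]^n$ and take a grid in $P$ with covering radius at most $1/(80K\sigma)$. Estimate $\psi(v)-f(0)$ at each grid point $v$ by $I_q(0,v)+\rho\|c(v)\|$, with $q=\lceil80K\Lambda nR^2\rceil$. Let $x$ be a grid point with lowest estimate.
>
> **Step 1: Scan.** Let $s$ be the longest side of $P$ and set $h=\eta\sqrt{s/R}/(13K)$. Obtain $H$ and $y$ from SCAN$(P,x,h)$.
>
> **Step 2: Descent.** Take steps (2.2) from $y$, evaluating at every point reached, until the predicted decreases add up to more than $8Kh^2$. Let $x$ be the last point.
>
> **Step 3: Loop.** Replace $P$ by a part of it, on one side of $H$, that contains $x$. Go to Step 1.

In Step 3, the new box is one of the two boxes into which $H$ divides $P$. The outer algorithm removes the need to know $\Lambda$.

> **Algorithm 2.3: TRAPIC.** For the phases $i=1,2,\dots$, set $\epsilon=2^{-i}$ and proceed as follows.
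>
> **Step 1: Search.** For $t=1,2,\dots$ and, for each $t$, for $\Lambda=2,4,\dots,2^t$, run SEARCH$(\epsilon,\Lambda)$. Abandon a run when it fails or when its total price exceeds $2^tB(\epsilon)$. Go to Step 2 at the first success.
>
> **Step 2: Null steps.** If $\gamma=1$, remain for $\lceil B(\epsilon)/\epsilon\rceil$ iterations at the point found.

### 2.4 Comments

1. Null steps alone do not improve a rate. The bound (1.2) lets ADIC reach accuracy $\epsilon$ with $\sum_j\omega(x_j)=\mathcal O(\epsilon^{-1})$, and adding null steps to this only returns (1.2). The gain comes from reducing that sum to $\mathcal O(\epsilon^{-(d-2)/d})$. The lower bound of Section 4 also covers methods that take null steps.

2. Test (2.5) is decided from the parent's model, before paying for an evaluation at $z_Q$. A cube that fails it needs no refinement, because $y_Q$ is then better than all its points.

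3. The paper [1] also uses the measure $\chi_T(x)=\max\{-g(x)^Tv\mid J(x)v=0,\ x+v\ge0,\ \|v\|_\infty\le1\}$. The projection inequality $(g+p)^T(v-p)\ge0$ gives $\chi_T\le(\|g\|+\sqrt n)\pi_T$, so our upper bounds hold for $\chi_T$ too. With $v=0$, it gives
$$g(x)^Tp(x)\le-\|p(x)\|^2\quad\text{and}\quad\|p(x)\|\le\|g(x)\|.\tag{2.6}$$

## 3 Worst-case complexity analysis

Let $\Omega=[0,4R]^n$ and $\Omega'=[0,3R]^n$. We assume that the following conditions hold for some $\Lambda\ge2$, and hence for all larger values.

**AS.1:** $f$ and $c$ are continuously differentiable near the nonnegative orthant. On $\Omega$, the norms of $g$, $c$ and $J$ are at most $\Lambda$, and $g$ and $J$ are $\Lambda$-Lipschitz.

**AS.2:** $f_*=\inf_{\mathcal F}f$ is finite, and $\{x\in\mathcal F\mid f(x)\le f_*+1/\Lambda\}\subseteq[0,R-1]^n$.

**AS.3:** For each $x\in\Omega'$, there is $\bar x\in\mathcal F\cap\Omega$ with $\|x-\bar x\|\le\Lambda\|c(x)\|$.

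**AS.4:** For $0<r\le s$, the part of $\mathcal F\cap\Omega$ in any ball of radius $s$ can be covered by at most $\Lambda(s/r)^d$ balls of radius $r$.

AS.4 always holds with $d=n$. It also holds whenever $J$ has rank at least $n-d$ on $\mathcal F\cap\Omega$. Indeed, the implicit function theorem then covers this compact set by finitely many graphs of Lipschitz maps of $d$ variables.

AS.3 holds if the inequality $\chi_N\ge\xi\|c\|$, which [1, AS.8] imposes on the primal measure at the iterates, is valid at the points of $\Omega$ where $\|c\|$ is small. By [1, Lemmas 3.2 and 3.3], a normal step then reduces $\|c\|$ by a fixed factor, and its length is at most a constant times this reduction. Repeating such steps produces $\bar x$. If $\|c(x)\|$ is not small, a global minimizer serves as $\bar x$.

Regarding AS.2, note that the assumptions of [1] also have to be localized. If $m\geq 1$ and the singular values of $J$ are at least $\sigma_0$ on the whole orthant, then following the normalized gradient of $c_1$ from $(\tau,\dots,\tau)$ for time $\tau$ increases $c_1$ by at least $\sigma_0\tau$. Thus $c$ cannot also be bounded there. The situation suggested in [1] is that of bounded iterates.

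AS.1–AS.4 are assumed throughout this section. In the lemmas, SEARCH is run with a value of $\Lambda$ for which they hold. We write $u\lesssim v$ if $u\le\kappa v$ for a constant $\kappa$ depending only on $n$, $R$ and $\Lambda$. By (2.6), every evaluation in $\Omega$ has price $\lesssim1$.

**Lemma 3.1.** *For $y,z\in\Omega$, $t\in[0,1]$ and $x\in\Omega'$,*

$$|\psi(y)-f(z)-\ell_z(y)|\le\tfrac\sigma2\|y-z\|^2,\tag{3.1}$$

$$\psi(z+t(y-z))\le\psi(z)+t\big[\psi(y)-\psi(z)+\tfrac\sigma2\|y-z\|^2\big],\tag{3.2}$$

$$\psi(x)\ge f(\bar x)+\Lambda^2\|c(x)\|,\tag{3.3}$$

$$|I_q(z,y)-f(y)+f(z)|\le\Lambda\|y-z\|^2/(2q).\tag{3.4}$$

*Moreover, $\ell_z$ is $\sigma$-Lipschitz, and so is $\psi$ on $\Omega$.*

**Proof.** The bounds (3.1) and (3.4) and the last statement follow directly from AS.1.

For (3.2), put $v=z+t(y-z)$ and use (3.1) to bound $\psi(z)$ and $\psi(y)$ from below by the model at $v$. Since $\ell_v$ is convex,
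$$(1-t)\psi(z)+t\psi(y)\ge\psi(v)-\tfrac\sigma2t(1-t)\|y-z\|^2 .$$

Finally, AS.1 and AS.3 give $f(x)\ge f(\bar x)-\Lambda^2\|c(x)\|$, which is (3.3). $\square$

### 3.1 Flat points and descent steps

We say that $x\in\Omega'$ is *$(A,r)$-flat* if

$$\psi(y)\ge\psi(x)-A\big(r^2+\|y-x\|^2\big)\quad\text{for all }y\in\Omega .$$

The measure $\pi_T$ need not be continuous under our assumptions, and flatness is the more stable notion through which we control it.

**Lemma 3.2.** *Let $x$ be $(A,r)$-flat with $A\ge\sigma$. Then $\pi_T(x)\le3Ar$. If also $\psi(x)\le f_*+1/(2A)$, then $\|c(x)\|\le r$.*

**Proof.** Let $p=p(x)$, $t=1/(3A)$ and $y=x+tp\in\Omega$. Since $J(x)p=0$, flatness, (3.1) and (2.6) give
$$-A(r^2+t^2\|p\|^2)\le\psi(y)-\psi(x)\le-t\|p\|^2+\tfrac A2t^2\|p\|^2 .$$
Hence $\|p\|^2\le6A^2r^2$.

Under the second hypothesis, (3.3) gives $\|c(x)\|\le1/(2A)$. Using (3.3) again, and flatness with $y=\bar x$, we obtain
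$$\Lambda^2\|c(x)\|\le Ar^2+A\Lambda^2\|c(x)\|^2\le Ar^2+\tfrac12\Lambda^2\|c(x)\| .$$
Thus $\|c(x)\|\le2Ar^2$. Multiplying the two bounds yields $\|c(x)\|^2\le r^2$. $\square$

**Lemma 3.3.** *Let $x\in[0,R]^n$ satisfy $\psi(x)\le f_*+1/(20K)$. Then $\psi\le\psi(x)$ on the segment $[x,x^+]$, and*
$$\psi(x^+)\le\psi(x)-\Delta(x),\qquad\omega(x)^2\lesssim\Delta(x),\qquad\omega(x^+)\lesssim\|x^+-x\| .$$

**Proof.** Since $\ell_x$ is $\sigma$-Lipschitz, $\|x^+-x\|\le2$ and $x^+\in\Omega'$. By (3.1), the convex function $f(x)+\ell_x(y)+\frac\sigma2\|y-x\|^2$ lies between $\psi(y)$ and $\psi(y)+\sigma\|y-x\|^2$. It equals $\psi(x)$ at $x$ and attains its minimum $\psi(x)-\Delta(x)$ at $x^+$. This proves the first two claims, and shows that
$$\psi(y)+\sigma\|y-x\|^2\ge\psi(x)-\Delta(x)\ge\psi(x^+)\quad\text{for all }y\in\Omega .$$
So $x$ is $(\sigma,\sqrt{\Delta(x)})$-flat and $x^+$ is $(2\sigma,\|x^+-x\|)$-flat. Lemma 3.2 gives the remaining claims. $\square$

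### 3.2 Accuracy of a scan

We first record the errors made in SCAN. Suppose that a cube $Q$ of side $r$ is examined in Step 3, and let $z$ be the point of its parent. Every point of $Q\cup\{y_Q\}$ lies in $\Omega$ and within $3\sqrt n\,r$ of $z$. Hence

$$|\psi(y)-f(z)-\ell_z(y)|\le Kr^2\quad\text{for }y\in Q\cup\{y_Q\}.\tag{3.5}$$

In Step 1, an ancestor used for linearization has side less than $2\sqrt h$. For $r>h$ we therefore have

$$\|\tilde c_Q-c(a_Q)\|\le2n\Lambda h\le K\Lambda r.\tag{3.6}$$

**Lemma 3.4.** *If an examined cube $Q$ of side $r$ satisfies (2.5), then $z_Q$ is $(5K,r)$-flat.*

**Proof.** Let $y\in\Omega$ and $E=r^2+\|y-z_Q\|^2$. The convexity of $\ell_z$, the definition of $y_Q$ and (2.5) give
$$\ell_z(y)\ge\ell_z(z_Q)-3Kr\max[r,\|y-z_Q\|]\ge\ell_z(z_Q)-3KE .$$
The model error at $y$ is at most
$$\tfrac\sigma2\|y-z\|^2\le\sigma\|y-z_Q\|^2+4n\sigma r^2\le KE.$$
The model error at $z_Q$ is at most $Kr^2\le KE$. Adding the three terms proves the claim. $\square$

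We say that $x\in P$ is *trapped* with mesh $h$ if

$$\psi(x)\le f_*+\frac1{40K}\qquad\text{and}\qquad\psi>\psi(x)+4Kh^2\ \text{ on }\partial P.\tag{3.7}$$

**Lemma 3.5.** *If (3.7) holds, then SCAN$(P,x,h)$ returns a point $y\in P$ with*
$$\psi(y)\le\min_{H\cup\{x\}}\psi+4Kh^2 .$$

**Proof.** For a leaf $Q$, define its exact score $U_Q=f(z)+\ell_z(y_Q)+Kr^2$. By (3.5), $\psi(y_Q)\le U_Q$.

For each side length larger than $s$, only one cube meets $P$. Let $z^0$ be the point of the smallest active cube of side larger than $s$. The parent of every leaf is this cube or one of its descendants. By (3.4) and (2.4), each computed score thus differs from $U_Q-f(z^0)$ by at most

$$\sum_r\frac{2n\Lambda r^2}{q_r}\le2n\Lambda h^2\sum_re_r\le16n\Lambda h^2\le Kh^2.\tag{3.8}$$

Let $w$ minimize $\psi$ on $H\cup\{x\}$. The leaves cover this set, so some leaf $Q$, of side $r$ say, contains $w$. We distinguish two cases.

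*Suppose that (2.5) fails.* Then $\ell_z(y_Q)<\ell_z(w)-3Kr^2$, and (3.5) gives $U_Q\le\psi(w)-Kr^2$.

*Suppose that (2.5) holds.* We claim that $\|c(a_Q)\|\le7K\Lambda r$. If $r>1/(7K)$, this follows from AS.1. Otherwise, (3.5) and (3.7) give
$$\psi(z_Q)\le\psi(w)+2Kr^2\le f_*+1/(10K).$$
Lemmas 3.4 and 3.2 then show that $\|c(z_Q)\|\le r$. Hence $\|c(a_Q)\|\le(1+\Lambda\sqrt n)r$, which proves the claim.

If $r$ were larger than $h$, the claim and (3.6) would put $Q$ in $\mathcal N$, and $Q$ would be active. So $r\le h$, and (3.5) gives $U_Q\le\psi(w)+2Kr^2$.

In both cases,
$$U_Q\le\psi(w)+2Kh^2\quad\text{and}\quad\psi(y_Q)-\psi(w)+Kr^2\le3Kh^2 .$$
Since $\frac\sigma2\|y_Q-w\|^2\le Kr^2$, inequality (3.2) shows that $\psi\le\psi(x)+3Kh^2$ on $[w,y_Q]$. By (3.7), this segment does not meet $\partial P$. Thus $y_Q\in P$, and $Q$ is eligible in Step 4. By (3.8), the selected leaf has exact score at most $U_Q+2Kh^2\le\psi(w)+4Kh^2$. $\square$

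### 3.3 Price of a scan

**Lemma 3.6.** *The total price of SCAN$(P,x,h)$ is $\lesssim\log(1/h)+\lambda\,(s/h)^b$, where $\lambda=\log^2(1/h)$ if $d=3+\gamma$ and $\lambda=1$ otherwise.*

**Proof.** By (3.6), a member of $\mathcal N$ of side $r$ satisfies $\|c(a_Q)\|\lesssim r$. By AS.3, it is at distance $\lesssim r$ from $\mathcal F\cap\Omega$. It also meets $P$. Hence AS.4 shows that $\mathcal N$ has $\lesssim(s/r)^d$ members of side $r\le s$. It has at most one member of each larger side.

The number of evaluations made in Step 1, or for active cubes of side larger than $s$, is therefore
$$\lesssim\log(1/h)+(s/\sqrt h)^d\lesssim\log(1/h)+(s/h)^b,$$
where we used $s\le R$ and $d/2\le b$.

All other evaluations are quadrature nodes. Let $v\in[z,z_Q]$ be a node for an active cube $Q$ of side $r$. By Lemma 3.4, $z_Q$ is $(5K,r)$-flat and $z$ is $(5K,2r)$-flat. (For the root, the latter follows from the Lipschitz continuity of $\psi$.) By (3.2),
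$$\psi(v)\le\max[\psi(z),\psi(z_Q)]+Kr^2 .$$
As $v$ is within $2\sqrt n\,r$ of both endpoints, it is $(A,r)$-flat for some $A\lesssim1$. Lemma 3.2 gives $\pi_T(v)\lesssim r$, while $Q\in\mathcal N$ gives $\|c(v)\|\lesssim r$. The quadrature for $Q$ thus has price $\lesssim q_rr^\gamma$.

A cube of side $r$ meets at most a fraction $3r/s$ of the sections considered in Step 2, and the chosen section is no worse than the average one. At most $2^n$ cubes of each side contain $x$. The total price of the quadratures is therefore

$$\lesssim\sum_{h<r\le s}\Big(\frac sr\Big)^{d-1}q_rr^\gamma\lesssim\frac{s^{d-1}}{h^2}\sum_{h<r\le s}\frac{r^{3+\gamma-d}}{e_r}.$$

We bound this expression using (2.4).

- If $d>3+\gamma$, then $e_r\ge\sqrt{h/r}$ gives a geometric series dominated by the smallest $r$. The result is $\lesssim s^\gamma(s/h)^{d-1-\gamma}$.
- If $d<3+\gamma$, then $e_r\ge\sqrt{r/s}$ gives a geometric series dominated by the largest $r$. The result is $\lesssim s^\gamma(s/h)^2$.
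- If $d=3+\gamma$, then $e_r\ge1/\nu$ gives at most $\nu^2s^\gamma(s/h)^2$, and $\nu\lesssim\log(1/h)$.

Since $s\le R$, the lemma follows. $\square$

### 3.4 Combined complexity

**Lemma 3.7.** *SEARCH$(\epsilon,\Lambda)$ stops successfully, with total price $\lesssim B(\epsilon)$.*

**Proof.** We first show by induction that (3.7) holds at the start of each round, that is, of each pass through Steps 1–3. Note that $4Kh^2\le1/(40K)$ and that $h$ never increases.

By AS.2, the initial box contains a point where $\psi=f_*$. By (3.4), the estimates in Step 0 have error at most $1/(160K)$. Since $\psi$ is $\sigma$-Lipschitz, the initial point satisfies $\psi(x)\le f_*+1/(40K)$.

Suppose that some $v$ on the boundary of the initial box had $\psi(v)\le f_*+1/(10K)$. Then (3.3), AS.2 and AS.3 would give $\bar v\in[0,R-1]^n$ and $\|v-\bar v\|<1$. This is impossible because one coordinate of $v$ equals $R$. So (3.7) holds initially.

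Now assume (3.7) at the start of a round. By Lemma 3.5, $y\in P$ and $\psi(y)\le\psi(x)+4Kh^2\le f_*+1/(20K)$. By Lemma 3.3, $\psi\le\psi(y)$ along the polygonal descent path. This path therefore avoids $\partial P$ and remains in $P$. Its last point $x'$ satisfies
$$\psi(x')<\psi(y)-8Kh^2\le\min_{H\cup\{x\}}\psi-4Kh^2 .$$
The boundary of the new box is contained in $\partial P\cup H$. Hence (3.7) holds again, and SEARCH never fails.

We next bound the price of a descent. Apart from its last two points, every point has $\omega>\epsilon$, and their predicted decreases sum to at most $8Kh^2$. For these points, Lemma 3.3 gives $\omega^\gamma\le\epsilon^{\gamma-2}\omega^2\lesssim\epsilon^{\gamma-2}\Delta$. The descent is thus finite, with price $\lesssim1+h^2\epsilon^{\gamma-2}$.

Since $y$ and $y^+$ lie in $P$, Lemma 3.3 also gives $\omega(y^+)\lesssim s$. A round can therefore end without success only if $s\gtrsim\epsilon$. Now $s$ is divided by at most $3$ in one round, and by at least $3/2$ in any $n$ consecutive rounds. So there are $\lesssim\log(2/\epsilon)$ rounds, and $\log(1/h)\lesssim\log(2/\epsilon)$ in each of them.

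Finally, $s/h\lesssim\sqrt s/\eta$ and $h^2\lesssim\eta^2s$, so the contributions of these quantities sum geometrically over the rounds. By Lemma 3.6, the total price is
$$\lesssim B(\epsilon)+\eta^2\epsilon^{\gamma-2}+\log^2(2/\epsilon).$$
This is $\lesssim B(\epsilon)$ because $\eta^2\epsilon^{\gamma-2}=\eta^{-b}$. $\square$

We can now state our main result.

**Theorem 3.8.** *Suppose that AS.1–AS.4 hold. There is a constant $\kappa$, depending only on $n$, $R$ and $\Lambda$, with the following properties.*

*(i) With $\gamma=1$, the iterates of TRAPIC satisfy, for all $k\ge0$,*

$$\frac1{k+1}\sum_{j=0}^k\Big(\pi_T(x_j)+\|c(x_j)\|\Big)\le\kappa\begin{cases}(k+1)^{-\frac d{2d-2}}&\text{if }d\ge5,\\[2pt] (k+1)^{-\frac23}\log^2(k+2)&\text{if }d=4,\\[2pt] (k+1)^{-\frac23}&\text{if }d\le3.\end{cases}$$

*(ii) With $\gamma=0$ and any $\epsilon\in(0,1]$, TRAPIC finds a point with $\omega\le\epsilon$ within $\kappa B(\epsilon)$ evaluations of $g$, $c$ and $J$. For $d\ge4$, this number is $\kappa\,\epsilon^{-2(d-1)/(d+1)}$.*

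**Proof.** Whatever the guess for $\Lambda$, all evaluations are made in $\Omega$. Each unsuccessful evaluation has price at least $\epsilon^\gamma$. So every run is finite, and exceeds its budget by $\lesssim1$.

Apply Lemma 3.7 with the first power of two that is at least $\Lambda$. It shows that Step 1 of each phase succeeds for some $t\lesssim1$, and thus has price $\lesssim B(\epsilon)$. The null steps add at most $B(\epsilon)+1$. Summing a geometric series, the first $i$ phases have total price $\lesssim B(2^{-i})$. This proves (ii).

Now let $\gamma=1$, and let iteration $k$ belong to phase $i$. If $i\ge2$, the null steps of phase $i-1$ show that
$$2^{\,i(2b+2)/(b+2)}\lesssim k+1 .$$
This bound is trivial if $i=1$. Consequently
$$\sum_{j=0}^k\omega(x_j)\lesssim B(2^{-i})\lesssim(k+1)^{b/(2b+2)},$$
with an additional factor $\log^2(k+2)$ in the last term if $d=4$. Dividing by $k+1$ and using $b=\max[d-2,2]$ gives (i). $\square$

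## 4 Sharpness of the rate

We now prove that the exponent in Theorem 3.8(i) is optimal for every $d\ge4$. In this section, $M$ is a large integer and implied constants depend only on $d$.

Hiding a solution at the end of an adaptively grown path is a classical device [7, 9, 10], and paired valleys and ridges are used in [8]. We need more than these constructions provide, because queries in a nearly flat region contribute almost nothing to the sum in (1.2).

### 4.1 A hidden path

A *path* is a self-avoiding nearest-neighbour path in $\{1,\dots,M\}^d$ starting at $(1,\dots,1)$. Its last vertex is its *head*. The following lemma is proved in the appendix.

**Lemma 4.1.** *There is $\kappa_0>0$, depending only on $d$, with the following property for large $M$. Suppose that up to $\kappa_0M^{d-1}$ vertices are named, one at a time and adaptively. After each naming, one can extend the path, without entering any previously named vertex, so that its head is unnamed. The path never has more than $M^{d-1}$ vertices.*

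We next turn a path into a smooth function. The *cell* of a vertex $v$ is $2\pi v+[-\pi,\pi]^d$. Let $N=2\pi(M+1)$ and $D=(1,N)^d$. Every cell is at distance more than $2$ from the boundary of $D$.

**Lemma 4.2.** *Let $d\ge4$. There is a $\delta>0$ of order $M^{1-d}$ such that every path with at most $M^{d-1}$ vertices defines a function $\Phi$ on the orthant with the following properties.*

*(a) The function $\Phi(u)-\delta u_1-\sum_i(u_i-N)_+^2$, its gradient and the Lipschitz constant of its gradient are all $\lesssim1$ in magnitude.*

*(b) Extending the path changes $\Phi$ only in the cells of the former head and of the new vertices.*

*(c) At every point outside the head's cell, $\Phi$ decreases at a rate $\gtrsim\delta$ along some feasible unit direction.*

*(d) On $D$, the function $\Phi$ is $C^3$ with third derivatives $\lesssim1$. Moreover, $\|\nabla\Phi\|+\|\nabla^2\Phi\|\gtrsim1$ on $D$ outside the head's cell.*

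**Proof.** *A curve in a level set.* Let $V(u)=\sum_{i\ge2}\sin u_i$. Draw the grid edge from $v$ to $v+e_1$ as the segment from $2\pi v$ to $2\pi(v+e_1)$, where $e_i$ now denotes the $i$-th coordinate vector. For $i\ge2$, draw the edge from $v$ to $v+e_i$ as

$$2\pi v+\tau e_i-\arcsin\Big(\frac{\sin\tau}{d-2}\Big)\sum_{j\ne1,i}e_j,\qquad0\le\tau\le2\pi .$$

On these arcs, $V=0$ and $\nabla V\ne0$. Each coordinate is within $\pi/6$ of its value on the straight edge.

The arcs meet only at vertices. Indeed, a point common to arcs in distinct directions $i,j\ge2$ satisfies $\sin u_i=-(d-2)\sin u_j$ and $\sin u_j=-(d-2)\sin u_i$. Since $d\ge4$, both sines vanish, and the point lies on both straight edges. The other cases are immediate. At a vertex, arcs in the same direction join smoothly, and arcs in different directions have non-parallel tangents.

Follow the path along these arcs, preceded by the half-line arriving at $2\pi(1,\dots,1)$ in direction $e_1$. Round each corner within the hypersurface $\{V=0\}$, close to its vertex, by a rule depending only on the two edge directions. This gives a smooth embedded curve $\Gamma(s)$, parametrized by arclength with $s=u_1$ on the initial half-line. Up to translation, it has only finitely many local shapes. All the following geometric bounds are therefore uniform in $M$ and in the path.

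Near $\Gamma$ we use coordinates $(s,t,y)$. Here $\Gamma(s)$ is the nearest point of the curve, $t=V(u)$, and $y$ is the component of $u-\Gamma(s)$ orthogonal to $\Gamma'(s)$ and $\nabla V(\Gamma(s))$. Our formulas involve $y$ only through $\|y\|$, so the choice of a frame for $y$ is immaterial. For a small fixed $\varrho>0$, these coordinates and their inverse have bounded derivatives on the tube $t^2+\|y\|^2\le\varrho^2$.

*A valley and a ridge.* Define
$$\phi(t,y)=t-A\Big(1-\frac{t^2+\|y\|^2}{\varrho^2}\Big)_+^4 .$$
Its critical points are given by $y=0$ and $-t(1-t^2/\varrho^2)^3=\varrho^2/(8A)$ with $|t|<\varrho$. For a large fixed $A\ge d$, there are exactly two, and both are nondegenerate. The first is the minimizer of $\phi$ on the tube's cross-section, with value at most $-A\le\min V-1$. The second is a saddle point.

Let $\zeta_1$ and $\zeta_2$ be smooth cutoff functions of $(t,y)$, radial in $y$, with small disjoint supports, and equal to one near the first and second critical point respectively. Set

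$$\Phi_0=\begin{cases}\phi+\delta\big[(1-\zeta_1-\zeta_2)u_1+(\zeta_2-\zeta_1)s\big]&\text{in the tube},\\ V+\delta u_1&\text{elsewhere}.\end{cases}$$

Over the last unit of arclength, which is inside the head's cell, blend the first formula into the second with a fixed cutoff in $s$.

The bracket and its derivatives up to order three are $\lesssim M^{d-1}$. Taking $\delta$ to be a small fixed multiple of $M^{1-d}$ thus makes the term it multiplies as small as we wish in $C^3$.

*The entrance.* Write $u=(u_1,z)$. For $u_1\le1$ the tube is straight, so
$$\Phi_0=G(z)+\delta(1-2\zeta_1)u_1,$$
where $G$ is independent of $M$. The function $G$ has a unique global minimizer $z_*$, which is nondegenerate, and $G(z)-G(z_*)\gtrsim\min[1,\|z-z_*\|^2]$. For a small fixed $\mu>0$, we therefore have
$$G_0(z):=G(z_*)+\mu\Big(2-e^{-\|z-z_*\|^2}-e^{-\|z-z_*\|^2/M^2}\Big)\le G(z).$$

Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

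$$\Phi(u)=\Phi_0(u)-(1-\theta(u_1))\big(G(z)-G_0(z)\big)+\sum_i(u_i-N)_+^2 .$$

*Verification.* Properties (a) and (b) hold by construction. Property (d) holds for $V$ and for $\phi$, and it is preserved by the change of coordinates and the small perturbation. For (c), we consider four cases.

1. Let $u_1\ge1$. Outside the tube, $\partial\Phi/\partial u_1\ge\delta$. Inside the tube, $|\partial\Phi/\partial s|=\delta$ near the two critical points of $\phi$. Elsewhere in the tube, $\|\nabla\phi\|\gtrsim1$ dominates the perturbation.

2. Let $0<u_1<1$, outside the support of $\zeta_1$. Then $\partial\Phi/\partial u_1\ge\delta$ because $G\ge G_0$.

3. Let $u_1=0$, outside the support of $\zeta_1$. Moving $z$ towards $z_*$ increases neither $G_0$ nor the last sum in $\Phi$. If $\|z\|_\infty\le N+1$, then $G_0$ decreases at a rate $\gtrsim M^{-2}\ge\delta$. Otherwise the last sum decreases at a rate $\gtrsim1$.

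4. Let $0\le u_1<1$, inside the support of $\zeta_1$. Choose this support within a ball around $z_*$ on which $G$ is strongly convex. Since $\|\nabla\zeta_1\|\lesssim\|z-z_*\|$, moving towards $z_*$ decreases $\Phi$ at a rate $\gtrsim\|z-z_*\|$. This suffices if $\|z-z_*\|\ge\delta$. Otherwise $\partial\Phi/\partial u_1=-\delta+\mathcal O(\delta^2)$, and we use the direction $e_1$. $\square$

### 4.2 The lower bound

**Theorem 4.3.** *Let $d\ge4$, $m\ge0$ and $n=d+m$. There are constants $R$, $\Lambda$ and $\kappa>0$, depending only on $d$ and $m$, with the following property. For every deterministic algorithm, possibly using values of $f$, and every $k\ge0$, there is a problem (1.1) satisfying AS.1–AS.4, with a constant full-rank Jacobian, on which the evaluation points satisfy*

$$\frac1{k+1}\sum_{j=0}^k\omega(x_j)\ge\kappa\,(k+1)^{-\frac d{2d-2}} .$$

**Proof.** It suffices to treat $m=0$. For $m>0$, append $m$ variables that do not appear in $f$ and constrain them to equal one.

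Let $M$ be the larger of $\lceil(k+1)^{1/(2d-2)}\rceil$ and a large constant. We construct $\Phi$ adaptively and take $f(x)=\Phi(Mx)/M^2$. If $\pi_\Phi$ denotes the measure $\pi_T$ for the function $\Phi$, then

$$\omega(x)=\pi_\Phi(Mx)/M.\tag{4.1}$$

*The adversary.* We maintain a path, its function from Lemma 4.2, and a collection of closed balls with disjoint interiors, within which the function may have been modified. A query $u$ that lies outside $D$ or in an existing ball is answered with the current function.

For any other query $u$, create a ball centred at $u$. Its radius $r$ is the minimum of $1$, the distance to the boundary of $D$, and the distance to the existing balls. Name the unnamed vertices whose cells meet the new ball, of which there are at most $2^d$, and extend the path by Lemma 4.1. By property (b), later extensions do not affect this ball.

We now ensure that $\|\nabla\Phi(u)\|\gtrsim r$. By (d) and Taylor's formula, for every small enough fixed $\mu'>0$ there is $\kappa_1>0$ such that one of the following holds:

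- $\|\nabla\Phi(u)\|\ge\kappa_1r$;
- $\|\nabla\Phi(u)\|<\kappa_1r$, and $\|\nabla\Phi(u+w)\|\ge\kappa_1r$ for some $w$ with $\|w\|=\mu'r$.

Indeed, if the gradient at $u$ is small then the Hessian has norm $\gtrsim1$, and we take $w$ along a dominant eigenvector.

In the second case, replace $\Phi$ by $\Phi\circ\Xi$, where
$$\Xi(v)=v+\beta\Big(\frac{v-u}r\Big)w .$$
Here $\beta$ is a fixed smooth function with values in $[0,1]$, equal to one near the origin and supported in the ball of radius $1/2$. For small $\mu'$, the map $\Xi$ sends the new ball into itself and $\|D\Xi-I\|\le\frac12$.

The gradient therefore remains $\gtrsim\delta$ in the ball, and its norm at $u$ is now at least $\kappa_1r$. The Hessian remains $\lesssim1$, because $\|D^2\Xi\|\lesssim1/r$ while the original gradient is $\lesssim r$ on the ball. We then answer the query.

No earlier answer is altered by this process. The modifications have disjoint supports, so (a) and (c) remain valid with uniform constants.

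We freeze the function after $k+1$ queries, or earlier if more than $\kappa_0M^{d-1}-2^d$ vertices have been named. By (a), the resulting $f$ differs from $\sum_i([x]_i-N/M)_+^2+\delta[x]_1/M$ by $\mathcal O(M^{-2})$, where $[x]_i$ denotes a coordinate. It satisfies AS.1–AS.4 with $R=9$ and with $\Lambda$ independent of $M$.

*Suppose first that the function is frozen early.* Consider a connected component of the union of the balls that meets a cell. Its oldest ball either has radius one or touches the boundary of $D$. In both cases, the component has diameter at least two.

For each named cell, the union of the balls thus connects a point of that cell to a point at distance one from this point. The balls within distance one of the cell must then have radii summing to at least $1/2$. Each ball is within distance one of $\lesssim1$ cells. The sum of all radii is therefore $\gtrsim M^{d-1}$.

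A ball of radius $r$ lies in the orthant, so its centre satisfies $\pi_\Phi\ge\min[r,\|\nabla\Phi\|]\gtrsim r$. Hence

$$\sum_{j=0}^k\pi_\Phi(Mx_j)\gtrsim M^{d-1}.\tag{4.2}$$

*Suppose next that the function is not frozen early.* Then no query $u$ lies in the head's cell. Let $u'$ be the projection of $u-\nabla\Phi(u)$ onto the orthant.

If $u'$ is an interior point, then $\pi_\Phi(u)=\|\nabla\Phi(u)\|\gtrsim\delta$. Otherwise, let $v$ be the direction given by (c) at $u'$. The projection inequality $(\nabla\Phi(u)+u'-u)^Tv\ge0$ and the Lipschitz continuity of $\nabla\Phi$ give
$$\delta\lesssim-\nabla\Phi(u')^Tv\lesssim\|u'-u\|=\pi_\Phi(u).$$
Since $(k+1)\delta\gtrsim M^{d-1}$, inequality (4.2) holds in this case too.

Combining (4.1) and (4.2), we obtain
$$\sum_{j=0}^k\omega(x_j)\gtrsim M^{d-2}\ge(k+1)^{(d-2)/(2d-2)},$$
which proves the theorem. $\square$

## 5 Conclusions and perspectives

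For problems with a bounded level set, the rate $\mathcal O(1/\sqrt{k+1})$ of [1] can be improved in every dimension, without function values, Lipschitz constants or full-rank Jacobians. For $d\ge5$, the best worst-case rate of a deterministic method is exactly of order $(k+1)^{-d/(2d-2)}$, and access to function values does not change it. The same holds for $d=4$ up to a logarithmic factor.

These results concern rates in fixed dimension. TRAPIC needs a box containing a level set and exact gradients, and our constants grow at least exponentially with $n$. We therefore do not propose it as a practical replacement for ADIC. The optimal rate for $d\le3$ remains open, as does the optimal average rate for randomized methods, which Theorem 4.3 does not cover.

## Appendix: Proof of Lemma 4.1

Call a vertex *blocked* if it has been named, or if it is a vertex of the path other than the head. Let $E_j(v)$ be the set of vertices that agree with $v$ in all coordinates beyond the $j$-th, and let $\mu=1/(30d)$. A vertex $v$ is *fresh* if

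- the two grid lines through $v$ in directions 1 and 2 contain no blocked vertex, and
- $E_j(v)$ contains at most $\mu M^{j-1}$ blocked vertices, for $j=2,\dots,d$.

The initial head is fresh. We describe a stage that starts and ends with a fresh head, handles $\lfloor\mu M\rfloor$ namings, and blocks at most $(d+1)M$ vertices. We play $\lfloor\mu^2M^{d-2}/(d+1)\rfloor$ such stages. At most $\mu^2M^{d-1}$ vertices are then ever blocked, and the lemma follows.

**Moves within a plane.** Orient the first two axes so that at least $(M-1)/2$ vertices lie ahead of the head in each direction. We keep the two forward rays from the head free of blocked vertices.

If a vertex on the first ray, possibly the head itself, is named, advance along the second ray to the first line in direction 1 that has no blocked vertex. If another vertex on the second ray is named, proceed symmetrically. Otherwise do not move. Both rays are again free after each move.

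This portion of the path is monotone. Each of its steps leaves a line containing a vertex that was blocked at the start of the stage or named during it, and no line is left twice. There are thus at most $2\mu M$ steps in each direction, so the head remains in the grid.

At the end of these moves, the head $v$ has at least $M/3$ free vertices ahead of it in direction 1. For each $j\ge2$, the set $E_j(v)$ contains at most $\mu M^{j-1}+5\mu M\le6\mu M^{j-1}$ blocked vertices.

**Move to a fresh vertex.** Consider a uniformly random vertex $w$, and the walk from $v$ to $w$ that corrects coordinates $1,\dots,d$ in this order. With probability at least $1/3$, its first leg follows the free ray. We bound the probabilities of three kinds of bad event.

1. For $j\ge2$, the $j$-th leg lies on a line uniformly distributed among the $M^{j-1}$ lines of $E_j(v)$ in direction $j$. It meets a blocked vertex with probability at most $6\mu$.

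2. Consider the freshness conditions on the two lines through $w$ and on $E_2(w),\dots,E_{d-1}(w)$, with respect to the currently blocked vertices. By Markov's inequality, each of these $d$ conditions fails with probability at most $\mu$.

3. The event $w_d=v_d$ has probability $1/M$.

These probabilities add up to at most $7d\mu+1/M<1/3$. Hence, for some $w$, the first leg follows the free ray and no bad event occurs. Extend the path by the corresponding walk.

Since $w_d\ne v_d$, this walk meets $E_{d-1}(w)$ only at $w$, so it preserves the conditions in item 2. The condition on $E_d(w)$ follows from the bound on the total number of blocked vertices. The new head $w$ is therefore fresh, and the stage has blocked at most $5\mu M+dM\le(d+1)M$ vertices. $\square$
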